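# Almost Satisfiable Linear Constraints over Composite Moduli: An Optimal Algorithm and Unique-Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constraint satisfaction problems over $\mathbb Z_q$ in which each constraint asks a $k$-tuple of variables to lie in a coset of a fixed subgroup $H\le \mathbb Z_q^k$. Guruswami and Raghavendra obtained their hardness result for MAX $k$-CSP from one such predicate, the group of affine functions, with $q$ prime. We ask what happens when $q$ is composite, and answer the question on almost satisfiable instances for every $q$ and every $H$.

Let $\overline H$ be the largest subgroup that has the same projection as $H$ on every pair of coordinates. For fixed $k$ and $q$, we give a randomized algorithm that satisfies an expected fraction $|H|/|\overline H|-O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of the constraints of any $(1-\varepsilon)$-satisfiable instance. Assuming the Unique Games Conjecture, it is NP-hard to exceed $|H|/|\overline H|$ by any positive constant, however small the constant $\varepsilon>0$ is. Under the same assumption, the order of the loss term is optimal for a boolean predicate of arity 8. Over every non-cyclic finite abelian group, there is a subgroup for which achieving $|H|/|\overline H|-o(1)$ is NP-hard.

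For every composite $q$, our algorithm beats the random assignment on the affine predicate by a factor exponential in the arity.

## 1 Introduction

Many of the strongest inapproximability results for Constraint Satisfaction Problems (CSPs) concern *linear* predicates. Such a predicate is a subgroup $H\le\mathbb Z_q^k$. An instance of MAX $k$-CSP$(H)$ is a weighted collection of constraints $(x_{i_1},\dots,x_{i_k})\in b+H$, so each constraint is a small system of linear equations modulo $q$. Satisfiable instances are solved by Gaussian elimination. The interesting case is that of instances whose optimum is $1-\varepsilon$.

Guruswami and Raghavendra [13] took $H$ to be the group of affine functions on $\mathbb Z_q^d$, which has arity $k=q^d$. For prime $q$ they proved, under the Unique Games Conjecture (UGC), that on almost satisfiable instances no efficient algorithm improves on the fraction $q^{d+1}/q^k$ given by a random assignment. They describe the restriction to primes as technical, and they reach other domain sizes through a reduction that changes the predicate. The predicate itself makes sense for every $q$. How well can it be approximated when $q$ is composite?

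In this work we determine the answer for all linear predicates at once. Define the *pairwise closure* of $H$ by
$$\overline H=\{z:\ \text{for all } j,j' \text{ there is } h\in H \text{ with } h_j=z_j,\ h_{j'}=z_{j'}\},$$
and put $s(H)=|H|/|\overline H|$.

On the algorithmic side, we show that for fixed $k$ and $q$, an expected fraction $s(H)\big(1-O(\sqrt{\varepsilon\log(1/\varepsilon)})\big)$ of the constraints of a $(1-\varepsilon)$-satisfiable instance can be satisfied efficiently (Theorem 4.1). It is not enough to satisfy the two-variable equations that define $\overline H$. An assignment that does so could place nearly every constraint in a wrong coset of $H$. We use a semidefinite program to construct a consistent system of two-variable equations with two properties. It includes the two-variable consequences of most constraints, and it leaves most constraints individually satisfiable. A uniformly random solution of this system then does the job.

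On the hardness side, we show that under the UGC it is NP-hard to distinguish instances of value at least $1-\gamma$ from instances of value at most $s(H)+\gamma$, for every $\gamma>0$ (Theorem 6.1). Thus $s(H)$ is the exact threshold for almost satisfiable instances. We do not determine the approximation ratio on instances that are far from satisfiable.

For the affine predicate the threshold is
$$\frac{q^{d+1}}{\prod_{p^j\mid q}p^{\,p^{jd}}},$$
where the product runs over all prime powers $p^j>1$ dividing $q$ (Theorem 5.1). For $q=4$ this is $2^{k-\sqrt k}$ times the value of a random assignment. For $q=6$ it is $\exp(-\Theta(k^{0.613\ldots}))$, which is not even exponentially small in $k$. Changing the subgroup does not recover the bound $O(k/q^k)$ of [13]. If $q$ has $r$ prime factors counted with multiplicity, the least threshold of a subgroup of $\mathbb Z_q^k$ is $\Theta_q(k^r/q^k)$ (Theorem 5.2).

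Finally, we show that two features of the algorithm's guarantee are necessary. Under the UGC, the loss is of order $\sqrt{\varepsilon\log(1/\varepsilon)}$ for the boolean predicate that combines one parity on six variables with one equality (Theorem 8.1). Either part alone has loss $O(\sqrt\varepsilon)$, so the logarithm comes from their interaction. Also, the guarantee extends to no non-cyclic finite abelian group unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 8.4).

### 1.1 Related Work

The two extreme cases of our theorem have been studied at length. When $\overline H$ is the whole group, $H$ is pairwise independent and $s(H)$ is the value of a random assignment. Hardness in this case was proved by Håstad [14] for single equations. Under the UGC it was proved by Samorodnitsky and Trevisan [24], by Guruswami and Raghavendra [13], and by Austrin and Mossel [3] for all predicates supporting a pairwise independent distribution. Chan [9] proved NP-hardness for all pairwise independent subgroups. For prime $q$, the hardness half of our result essentially reduces to his theorem after redundant coordinates are discarded. For boolean predicates, Austrin and Håstad [2] showed that without pairwise independence some nontrivial objective can always be approximated. Together with the algorithm of Makarychev and Makarychev [18], these works fix the optimal ratio for general MAX $k$-CSP at $\Theta_q(k/q^k)$.

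When $\overline H=H$, the claim is that almost satisfiable instances can be almost satisfied. This is the subject of robust satisfiability. Barto and Kozik [4] characterized the CSPs with this property, and quantitative bounds appear in [8, 10, 12]. We know of no earlier determination of the threshold between the two extremes. Raghavendra's theorem [23] identifies it with an SDP integrality gap, but does not evaluate the gap.

Thresholds given by the index of a subgroup are known in a different regime. Bhangale and Khot [5] and Bhangale and Zhang [7] treat *satisfiable* equations over finite groups by solving an abelian quotient exactly and lifting the solution at random. Our last rounding step is in the same spirit. Bhangale, Khot and Minzer [6] combine an SDP with Gaussian elimination, again for satisfiable instances. Two-variable modular equations are studied from the parameterized viewpoint in [11].

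Several of our tools are borrowed. The hash function of Section 4 is spherical locality sensitive hashing [1], a relative of the rounding in [10]. The reduction of Section 6 follows [16, 13, 3]. Theorem 7.1 is a form of Mossel's invariance principle [19]. Section 8 uses the subadditivity argument of Kindler and O'Donnell [17].

A proof of the UGC has recently been announced [22]. We keep the conjecture as an explicit hypothesis.

### 1.2 Organization of the paper

Section 2 collects definitions. Section 3 proves an extension theorem for two-variable equations, which is used by the algorithm of Section 4. In Section 5 we compute the threshold for the affine predicate and compare it with other linear predicates. The hardness reduction is in Section 6, and its analytic step is in Section 7. Section 8 treats the loss term and non-cyclic groups.

## 2 Preliminaries

For a finite abelian group $G$ and a subgroup $H\le G^k$, we define MAX $k$-CSP$(H)$, $\overline H$ and $s(H)$ as in the introduction. The weights $w_C$ of the constraints sum to 1, and a variable may occur more than once in a constraint. In the definition of $\overline H$ we allow $j=j'$.

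The set $\overline H$ is a subgroup containing $H$, and the two have the same projection on each pair of coordinates. Consequently the uniform distributions on $H$ and on $\overline H$ have the same marginals on pairs.

### 2.1 Unique Games conjecture

An instance $\Gamma$ of Unique Games is a bipartite graph on $\mathcal X\cup\mathcal Y$ with a permutation $\pi_{vw}$ of $\{1,\dots,R\}$ on each edge $(v,w)$. A labelling $A$ satisfies the edge if $\pi_{vw}(A(v))=A(w)$. The value of $\Gamma$ is the largest fraction of edges satisfied by a labelling.

**Conjecture 2.1** (Khot [15]). *For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish instances of value at least $1-\delta$ from instances of value at most $\delta$.*

### 2.2 Influences and the noise operator

Let $\Omega$ be a finite abelian group with the uniform measure, and let $f:\Omega^R\to\mathbb R$. Write $E_if$ for the average of $f$ over coordinate $i$. Put $L_if=f-E_if$ and $\mathrm{Inf}_i(f)=\|L_if\|_2^2$.

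The operator $T_\rho$ averages $f$ over inputs in which each coordinate is independently resampled with probability $1-\rho$. If $|\alpha|$ is the number of nontrivial coordinates of a character $\alpha$, then
$$\mathrm{Inf}_i(T_\rho f)=\sum_{\alpha:\ \alpha_i\text{ nontrivial}}\rho^{2|\alpha|}|\hat f_\alpha|^2 .$$
For $|f|\le1$ and $\rho=1-\varepsilon$, the bound $j\rho^j\le1/\varepsilon$ and the Cauchy–Schwarz inequality give
$$\sum_i\mathrm{Inf}_i(T_\rho f)\le\sum_i\mathrm{Inf}_i(T_{\sqrt\rho}f)\le\frac1\varepsilon,\qquad \mathrm{Inf}_i(T_{\sqrt\rho}f)\le\sqrt{\mathrm{Inf}_i(T_\rho f)} .\tag{1}$$

**Theorem 2.2** (Hypercontractivity [21, Chapter 10]). *If $|\Omega|\le q$, $r>2$ and $0\le\sigma\le q^{1/r-1/2}/\sqrt{r-1}$, then $\|T_\sigma f\|_r\le\|f\|_2$.*

## 3 Equations in Two Variables

Throughout this section $q=p^e$ is a prime power. A *form* in the variable $x$ is an expression $\alpha x+c$ with $\alpha,c\in\mathbb Z_q$. When $\alpha=0$ we identify it with the constant $c$, which counts as a form in every variable. For a set $W$ of variables, let $\Phi(W)$ consist of the constants and the forms in variables of $W$.

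**Definition 3.1.** An equivalence relation $\sim$ on $\Phi(U)$ is *coherent* if the following hold.

- (C1) If $\phi\sim\psi$, then $\lambda\phi+c\sim\lambda\psi+c$ for all $\lambda,c\in\mathbb Z_q$.
- (C2) If $\phi\sim\psi$ are forms in the same variable, then $\phi-\psi\sim0$.
- (C3) Distinct constants are inequivalent.

An assignment $z$ to $W\subseteq U$ *respects* $\sim$ if $\phi(z)=\psi(z)$ whenever $\phi,\psi\in\Phi(W)$ and $\phi\sim\psi$.

**Theorem 3.2.** *Let $\sim$ be coherent on $\Phi(U)$. Every partial assignment that respects $\sim$ extends to an assignment to $U$ that respects $\sim$. The latter assignments form a coset of a subgroup of $\mathbb Z_q^U$, and a uniformly random one can be sampled in polynomial time.*

*Proof.* Let $z$ be an assignment to $W$ that respects $\sim$, and let $x\in U\setminus W$. It suffices to extend $z$ to $x$. Consider
$$A=\{\alpha\in\mathbb Z_q:\ \alpha x\sim\psi\text{ for some }\psi\in\Phi(W)\}.$$
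This set contains 0 and is closed under multiplication by (C1). Since $q$ is a prime power, $A=p^m\mathbb Z_q$ for some $0\le m\le e$.

Choose $\psi_0\in\Phi(W)$ with $p^mx\sim\psi_0$. Multiplying by $p^{e-m}$ gives $0\sim p^{e-m}\psi_0$, so $p^{e-m}\psi_0(z)=0$. Hence there is a $t$ with $p^mt=\psi_0(z)$. We assign $x=t$ and check the two kinds of new relations.

Suppose $\alpha x+c\sim\psi\in\Phi(W)$. Then $\alpha\in A$, say $\alpha=\lambda p^m$, and so $\psi\sim\lambda\psi_0+c$. As $z$ respects this relation, $\psi(z)=\lambda\psi_0(z)+c=\alpha t+c$.

Suppose $\phi\sim\phi'$ are both forms in $x$. By (C2) we have $\phi-\phi'\sim0$, and the previous case shows that $\phi-\phi'$ vanishes at $t$.

The empty assignment respects $\sim$ by (C3). So the linear system $\{\phi=\psi:\phi\sim\psi\}$ is solvable, and its solutions form a coset. To sample, assign the variables in order, each uniformly among its admissible values. The admissible values form a coset of a subgroup that does not depend on the earlier choices. Every solution is therefore equally likely. $\square$

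## 4 Approximation algorithm for linear predicates over any modulus

We allow each constraint $C$ to use its own subgroup $H_C\le\mathbb Z_q^k$.

**Theorem 4.1.** *Fix $k$ and $q$. There is a randomized algorithm that takes $\varepsilon\in(0,1/2]$ and an instance of value at least $1-\varepsilon$, and runs in expected time polynomial in the instance size and $1/\varepsilon$. It satisfies each constraint $C$ with probability at least $s(H_C)(1-\delta_C)$, where $\delta_C\geq 0$ and*
$$\sum_Cw_C\delta_C\le12k^4q^8\sqrt{\varepsilon\ln(1/\varepsilon)} .$$
*In particular, on MAX $k$-CSP$(H)$ its expected value is at least $s(H)\big(1-12k^4q^8\sqrt{\varepsilon\ln(1/\varepsilon)}\big)$.*

### 4.1 Reduction to prime powers

Write $q=q_1\cdots q_m$ as a product of powers of distinct primes. By the Chinese remainder theorem, a subgroup $H\le\mathbb Z_q^k$ is the product of its reductions $H_l\le\mathbb Z_{q_l}^k$. Its closure is the product of their closures, so $s(H)=\prod_ls(H_l)$.

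Reducing an instance modulo $q_l$ does not lower its value. Run the prime power algorithm independently on each reduction and combine the outputs. A constraint is then satisfied with probability at least $s(H_C)(1-\sum_l\delta_{C,l})$. Since $\sum_lq_l^8\le q^8$, it remains to prove the theorem when $q$ is a prime power, which we now assume.

### 4.2 Semidefinite Program

The program has a unit vector $u_0$, a vector $u_{i,a}$ for each variable $x_i$ and value $a$, and a distribution $\mu_C$ on assignments to the variables of each constraint $C$.

> **Maximize** $\sum_Cw_C\Pr_{z\sim\mu_C}[z\text{ satisfies }C]$
>
> **Subject to** $\sum_au_{i,a}=u_0$ for all $i$, and
>
> $\langle u_{i,a},u_{i',a'}\rangle=\Pr_{z\sim\mu_C}[z_i=a,\ z_{i'}=a']$ for all $C$, all variables $x_i,x_{i'}$ of $C$ (possibly equal), and all $a,a'$.

As is customary, we ignore numerical precision. Let $\varepsilon_C$ be the probability that $\mu_C$ violates $C$ in an optimal solution. Then $\sum_Cw_C\varepsilon_C\le\varepsilon$.

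We discard variables that occur in no constraint. Each remaining variable has a marginal distribution $a\mapsto\|u_{i,a}\|^2$, which does not depend on $C$. For a form $\phi$ in $x_i$, define the unit vector
$$V_\phi=\bigoplus_{t\in\mathbb Z_q}\ \sum_{a:\ \phi(a)=t}u_{i,a}.$$
For constants this does not depend on $i$. If $\phi,\psi$ are forms in variables of $C$, then $\langle V_\phi,V_\psi\rangle=\Pr_{\mu_C}[\phi=\psi]$, and so
$$\|V_\phi-V_\psi\|^2=2\Pr_{\mu_C}[\phi\ne\psi].\tag{2}$$

### 4.3 Rounding

We use the following hash function. Its proof is in Appendix A.

**Lemma 4.2.** *Let $T\ge1$, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors. For a unit vector $u$, let $h(u)$ be the least $m$ with $\langle g_m,u\rangle\ge T$. Then $\mathbb E\,h(u)\le6Te^{T^2/2}$, and for all unit vectors $u,v$,*
$$\Pr[h(u)\ne h(v)]\le3T\|u-v\|,\qquad\Pr[h(u)=h(v)]\le e^{-T^2\|u-v\|^2/8}.$$

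Put $N=kq^2$, which bounds the number of forms in the variables of one constraint. Put $\theta_0=1/(4N^2)$ and $T=4N\sqrt{\ln(1/\varepsilon)}$.

> **Rounding**
>
> - Choose $\theta$ uniformly from $[\theta_0,2\theta_0]$, and independently choose $h$ as in Lemma 4.2.
> - Colour the forms. If $\Pr[\phi=t]\ge1-\theta$ for some $t\in\mathbb Z_q$, give $\phi$ the *constant colour* $t$. Otherwise give it the *hash colour* $h(V_\phi)$. The two palettes are disjoint.
> - Declare $\phi\sim\psi$ if $\lambda\phi+c$ and $\lambda\psi+c$ have the same colour for all $\lambda,c\in\mathbb Z_q$.
> - Let $U$ be the set of variables whose forms satisfy (C2).
> - Output a uniformly random assignment to $U$ that respects $\sim$. Set the other variables to 0.

The relation $\sim$ is an equivalence relation and satisfies (C1) by construction. It satisfies (C3) because the constant $t$ has colour $t$. It is therefore coherent on $\Phi(U)$, and Theorem 3.2 carries out the last step. The running time is as claimed, since $e^{T^2/2}=\varepsilon^{-8N^2}$.

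*Proof of Theorem 4.1.* Fix a constraint $C$ of the form $(x_{i_1},\dots,x_{i_k})\in b+H$, and let $W$ be its set of variables. Define
$$\delta_C=\tfrac12N^2\varepsilon+2N^4\varepsilon_C+9N^3\sqrt{\varepsilon_C\ln(1/\varepsilon)} .$$
By concavity, and since $\varepsilon\le\ln(1/\varepsilon)$, the weighted sum of the $\delta_C$ is at most $12N^4\sqrt{\varepsilon\ln(1/\varepsilon)}$. If $\varepsilon_C\ge1/2$ then $\delta_C\ge1$ and there is nothing to prove. So assume $\varepsilon_C<1/2$.

Call a pair $\phi,\psi\in\Phi(W)$ *valid* if the two forms agree on every assignment satisfying $C$. Call it *far* if $\Pr_{\mu_C}[\phi\ne\psi]>\theta_0$. Let $\mathcal E$ be the event that the two forms in every valid pair have the same colour, and the two forms in every far pair have different hash values.

**Step 1: $\mathcal E$ has probability at least $1-\delta_C$.** There are at most $N^2/2$ pairs. By (2) and Lemma 4.2, a far pair has equal hash values with probability at most $e^{-T^2\theta_0/4}=\varepsilon$.

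Now let $\phi,\psi$ be valid, so that $\Pr_{\mu_C}[\phi\ne\psi]\le\varepsilon_C$. Their colours could differ in three ways.

- Exactly one has a constant colour. The numbers $\max_t\Pr[\phi=t]$ and $\max_t\Pr[\psi=t]$ differ by at most $\varepsilon_C$, so this has probability at most $\varepsilon_C/\theta_0$.
- They have different constant colours. This would force $\varepsilon_C\ge1-2\theta>1/2$, which is excluded.
- They have different hash colours. This has probability at most $3T\sqrt{2\varepsilon_C}$.

A union bound gives the claim. For the remaining steps, fix $\theta$ and $h$ for which $\mathcal E$ holds.

**Step 2: $W\subseteq U$.** Let $\phi\sim\psi$ be forms in the same variable of $W$. We claim that $\Pr[\phi\ne\psi]\le\theta$.

If they share a hash colour, the pair is not far and the claim follows. Suppose they share the constant colour $t$. As $q$ is a prime power, one of their coefficients divides the other, say $\psi=\lambda\phi+c$. The event $\phi=t$ has probability at least $1-\theta>1/2$, and on it $\psi$ equals $\lambda t+c$. Since $\psi$ has colour $t$, we get $\lambda t+c=t$, and the claim follows again.

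Hence $\lambda(\phi-\psi)+c$ has the constant colour $c$ for all $\lambda,c$. This says that $\phi-\psi\sim0$.

**Step 3: some possible output satisfies $C$.** Let $\phi\sim\psi$ lie in $\Phi(W)$. They share a colour, so $\Pr_{\mu_C}[\phi\ne\psi]$ is at most $\theta_0$ for a hash colour and at most $2\theta$ for a constant colour. In either case it is at most $1/N^2$.

A sample from $\mu_C$ therefore fails to respect $\sim$ with probability at most $1/2$. It violates $C$ with probability less than $1/2$. So some assignment to $W$ satisfies $C$ and respects $\sim$. By Theorem 3.2 it extends to $U$.

**Step 4: every possible output lies in $b+\overline H$ on $C$.** Valid pairs remain valid under $\phi\mapsto\lambda\phi+c$. Hence $\mathcal E$ implies $\phi\sim\psi$ for every valid pair.

Fix positions $j,j'$. By duality for finite abelian groups, the projection of $H$ on these positions is the set of common solutions of the equations $\alpha z_j=\beta z_{j'}$ that hold on $H$. For each such equation, the pair $\alpha(x_{i_j}-b_j)$, $\beta(x_{i_{j'}}-b_{j'})$ is valid. The output thus satisfies all of these equations.

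**Step 5: conclusion.** The output is uniform on a coset, so the tuple $(x_{i_1},\dots,x_{i_k})$ is uniform on a coset $z+K$ of a subgroup $K\le\mathbb Z_q^k$. By Step 3 we may take $z\in b+H$. By Step 4 we then have $K\le\overline H$. The probability that $C$ is satisfied is
$$\frac{|K\cap H|}{|K|}=\frac{|H|}{|K+H|}\ge\frac{|H|}{|\overline H|}.$$
Together with Step 1, this proves the theorem. $\square$

## 5 Linearity Tests over Composite Moduli

The Affine Subspace Test of [13] picks $x,y_1,\dots,y_d\in\mathbb Z_q^R$ at random. It accepts $F:\mathbb Z_q^R\to\mathbb Z_q$ if the map $a\mapsto F(x+\sum_ja_jy_j)$ is affine on $\mathbb Z_q^d$. Its predicate is
$$\mathrm{Aff}_{q,d}=\big\{(c+\langle a,y\rangle)_{a\in\mathbb Z_q^d}:\ c\in\mathbb Z_q,\ y\in\mathbb Z_q^d\big\},$$
a subgroup of order $q^{d+1}$ and arity $k=q^d$.

**Theorem 5.1.** *For all $q\ge2$ and $d\ge1$,*
$$s(\mathrm{Aff}_{q,d})=q^{d+1}\Big/\prod_{p^j\mid q}p^{\,p^{jd}} .$$

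*Proof.* The projection on positions $a,a'$ consists of the pairs whose difference lies in the ideal generated by the entries of $a-a'$. So $z:\mathbb Z_q^d\to\mathbb Z_q$ lies in the closure exactly when, for each prime power $p^j$ dividing $q$, the residue $z(a)\bmod p^j$ depends only on $a\bmod p^j$.

Let $p^e$ be the largest power of $p$ dividing $q$, and write $z(a)\bmod p^e$ in base $p$. The condition says that the $j$-th digit is an arbitrary function of $a\bmod p^j$. There are $p^{\,p^{jd}}$ such functions. The choices for different digits and different primes are independent. $\square$

For prime $q$ the denominator is $q^k$, as in [13]. For a fixed composite $q$ it is at most $p^{k+o(k)}$ for a prime divisor $p<q$. The algorithm then beats the random assignment by a factor $2^{\Omega(k)}$.

One might hope that another subgroup does as well for composite $q$ as the affine predicate does for primes. The next result rules this out.

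**Theorem 5.2.** *Let $q$ have $r$ prime factors, counted with multiplicity. Then*
$$\min_{H\le\mathbb Z_q^k}s(H)=\Theta_q(k^r/q^k).$$

*Proof.* By Section 4.1 we may assume $q=p^r$.

For the upper bound, choose $d$ with $p^{d-1}<k\le p^d$. Restrict $\mathrm{Aff}_{q,d}$ to $k$ points that are distinct modulo $p$. The resulting subgroup has closure $\mathbb Z_q^k$ and order at most $q^{d+1}\le q(pk)^r$.

For the lower bound, let $V\le\mathbb F_p^k$ be the reduction of $H$ modulo $p$. Lifts of a basis of $V$ generate a free $\mathbb Z_q$-module, so $|H|\ge|V|^r$. If $|V|\ge k/2$, then $s(H)\ge(k/2)^r/q^k$.

Otherwise the $k$ coordinates induce fewer than $k/2$ distinct linear functionals on $V$. Coordinates inducing the same functional are congruent modulo $p$ throughout $\overline H$. Hence $|\overline H|\le q^k/p^{k/2}$, and $s(H)\ge p^{k/2}/q^k=\Omega_q(k^r/q^k)$. $\square$

## 6 Hardness reduction from Unique Games

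In this section $G$ is any finite abelian group, of order $q$, and $H\le G^k$. Let $G_j\le G$ be the projection of $H$ on position $j$.

Given a Unique Games instance $\Gamma$, we introduce a table $F_{w,j}:G_j^R\to G$ for each $w\in\mathcal Y$ and each position $j$. The tables are folded:
$$F_{w,j}(x+c\mathbf 1)=F_{w,j}(x)+c\qquad\text{for }c\in G_j .$$
Thus there is one variable for each orbit of these shifts, and each table entry is a variable plus a constant. For an edge $(v,w)$, let $x^{vw}$ be the vector whose coordinate $\pi_{vw}(i)$ equals $x_i$. The constraints of the new instance $\Lambda$ are the checks of the following verifier, which has a noise parameter $\varepsilon$.

> - Let $v\in\mathcal X$ be the endpoint of a random edge. Choose independent random neighbours $w_1,\dots,w_k$ of $v$.
> - Choose a $k\times R$ matrix whose columns are independent uniform elements of $H$. Call its rows $x_1,\dots,x_k$.
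> - Obtain $\tilde x_j$ from $x_j$ by resampling each entry uniformly from $G_j$, independently with probability $\varepsilon$.
> - Accept if $\big(F_{w_j,j}(\tilde x_j^{\,vw_j})\big)_{j=1}^k\in H$.

For $H=\mathrm{Aff}_{q,d}$ this is the verifier of [13] read modulo $q$, with a separate table for each position.

**Theorem 6.1.** *For every finite abelian group $G$, subgroup $H\le G^k$ and $\gamma>0$, there are $\varepsilon,\delta>0$, independent of $R$, such that:*

- COMPLETENESS: *if $\Gamma$ has value at least $1-\delta$, then $\Lambda$ has value at least $1-\gamma$.*
- SOUNDNESS: *if $\Gamma$ has value at most $\delta$, then $\Lambda$ has value at most $s(H)+\gamma$.*

*Proof.* Take $\varepsilon=\gamma/(2k)$ and $\delta\le\gamma/(2k)$. A further condition on $\delta$ appears below.

**Completeness.** Given a labelling $A$ of value at least $1-\delta$, set $F_{w,j}(x)=x_{A(w)}$. With probability at least $1-k\delta-k\varepsilon$, all $k$ chosen edges are satisfied and no entry of column $A(v)$ is resampled. The verifier then reads that column, which lies in $H$.

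**Soundness.** Fix folded tables. For $t\in G$, define
$$g_{w,j,t}=T_{1-\varepsilon}\mathbf 1[F_{w,j}=t],\qquad g_{v,j,t}(x)=\mathbb E_{w\sim v}\,g_{w,j,t}(x^{vw}).$$
For a parameter $\tau>0$, call $v$ *influential* if $\mathrm{Inf}_i(g_{v,j,t})>\tau$ for some $i,j,t$. We first show that
$$\Pr_v[v\text{ is influential}]\le\frac{4kq\,\delta}{\varepsilon\tau^2}.\tag{3}$$

Give each influential $v$ such a coordinate $i$ as its label. Give each $w$ a random label from
$$L(w)=\{i:\ \mathrm{Inf}_i(g_{w,j,t})\ge\tau/2\text{ for some }j,t\},$$
if this set is nonempty. Label all other vertices arbitrarily. By (1), $|L(w)|\le2kq/(\varepsilon\tau)$.

Influences are convex and at most 1. So if $v$ is influential with label $i$, then $\pi_{vw}(i)\in L(w)$ for at least a $\tau/2$ fraction of its neighbours $w$. The labelling therefore satisfies an expected fraction at least $\varepsilon\tau^2/(4kq)$ of the edges at $v$. Since $\Gamma$ has value at most $\delta$, inequality (3) follows.

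Now fix a vertex $v$ that is not influential. For a subgroup $M\in\{H,\overline H\}$ and $y\in G^k$, let
$$P_M(y)=\mathbb E\prod_{j=1}^kg_{v,j,y_j}(x_j),$$
where the columns of the matrix with rows $x_j$ are independent and uniform in $M$. Each $P_M$ is a probability distribution on $G^k$, and the acceptance probability given $v$ is $P_H(H)$.

The uniform distributions on $H$ and $\overline H$ agree on pairs. By Theorem 7.1 we can choose $\tau$, depending only on $k,q,\gamma$, so that
$$P_H(H)\le P_{\overline H}(H)+\gamma/2 .$$

Let $z\in\overline H$. Adding $z$ to every column preserves the law of a matrix with columns from $\overline H$. It changes row $j$ by $z_j\mathbf 1$, where $z_j\in G_j$. Folding gives $g_{v,j,t}(x+z_j\mathbf 1)=g_{v,j,t-z_j}(x)$, so $P_{\overline H}(y)=P_{\overline H}(y-z)$. Thus $P_{\overline H}$ is constant on $\overline H$, and $P_{\overline H}(H)\le|H|/|\overline H|$.

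Finally, choose $\delta$ so small that the right side of (3) is at most $\gamma/2$. $\square$

**Corollary 6.2.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $H\le\mathbb Z_q^k$, the largest fraction of constraints that can be efficiently guaranteed on $(1-\varepsilon)$-satisfiable instances of MAX $k$-CSP$(H)$ tends to $s(H)$ as $\varepsilon\to0^+$.*

## 7 Distributions that Agree on Pairs

We now prove the analytic statement used above. It belongs to the family of invariance principles in [19, 20]. A short direct proof is available because the functions are noisy.

**Theorem 7.1.** *Let $\Omega_1,\dots,\Omega_k$ be abelian groups of order at most $q$. Let $\mu,\nu$ be distributions on $\prod_j\Omega_j$ with uniform marginals on single coordinates and equal marginals on pairs. Let $0<\varepsilon<1$, and let $g_j=T_{1-\varepsilon}f_j$ with $f_j:\Omega_j^R\to[0,1]$. If all influences of all $g_j$ are at most $\tau$, then*
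$$\Big|\mathbb E_{\mu^R}\prod_jg_j(x_j)-\mathbb E_{\nu^R}\prod_jg_j(x_j)\Big|\le\frac{k\,2^{k+1}}{\varepsilon}\,\tau^{c},$$
*where $c>0$ depends only on $q$ and $\varepsilon$.*

*Proof.* Change the distribution of the columns from $\mu$ to $\nu$, one column at a time. In each intermediate distribution, every row is uniform.

To handle column $i$, write $g_j=E_ig_j+L_ig_j$ and expand the product into $2^k$ terms. Given the other columns, a term with at most two factors $L_ig_j$ depends on at most two entries of column $i$. Its expectation does not change. All factors are bounded by 1, so by Hölder's inequality any other term has expectation at most $\max_j\|L_ig_j\|_3^3$ in absolute value. The total change is therefore at most
$$2^{k+1}\sum_j\sum_i\|L_ig_j\|_3^3 .$$

Put $\sigma=\sqrt{1-\varepsilon}$, and choose $r\in(2,3]$ close enough to 2 for Theorem 2.2 to apply. Since $L_ig_j=T_\sigma L_iT_\sigma f_j$ and $|L_ig_j|\le1$, the second inequality in (1) gives
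$$\|L_ig_j\|_3^3\le\|L_ig_j\|_r^r\le\mathrm{Inf}_i(T_\sigma f_j)^{r/2}\le\tau^{(r-2)/4}\,\mathrm{Inf}_i(T_\sigma f_j).$$
Summing over $i$ and $j$ with the first inequality in (1) proves the theorem, with $c=(r-2)/4$. $\square$

## 8 Limits of the Algorithm

### 8.1 The loss term

Let
$$H_*=\{z\in\mathbb Z_2^8:\ z_1+\dots+z_6=0,\ z_7=z_8\}.$$
Its closure is $\{z:z_7=z_8\}$, so $s(H_*)=1/2$.

**Theorem 8.1.** *Assume the UGC. There is a $c>0$ such that, for all sufficiently small $\varepsilon>0$, it is NP-hard to distinguish instances of MAX 8-CSP$(H_*)$ of value at least $1-\varepsilon$ from instances of value at most $\frac12-c\sqrt{\varepsilon\ln(1/\varepsilon)}$.*

The parity check will penalize tables that are stable under constant noise. The equality check will penalize all the others. We write bits as $\pm1$, and for $f:\{\pm1\}^R\to[-1,1]$ we put $S_f(\rho)=\sum_\alpha\rho^{|\alpha|}\hat f_\alpha^2$. We need one standard consequence of the invariance principle.

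**Theorem 8.2** ([20]; see also [21, Section 11.7]). *For all $\sigma\in(0,1)$ and $\eta>0$ there is a $\tau>0$ with the following property. Let $f:\{\pm1\}^R\to[-1,1]$ have all influences at most $\tau$. Let $P$ be the multilinear polynomial of $T_\sigma f$, and let $Q$ be the truncation of $P$ to $[-1,1]$. Then $\|P-Q\|_2\le\eta$ under the standard Gaussian measure.*

**Lemma 8.3.** *There is a $c_1>0$ such that for all sufficiently small $\varepsilon$ there is a $\tau>0$ with the following property. If $f:\{\pm1\}^R\to[-1,1]$ and all influences of $T_{1-\varepsilon}f$ are at most $\tau$, then*
$$S_f(1/4)\ge\varepsilon^{1/12}\qquad\text{or}\qquad1-S_f\big((1-\varepsilon)^2\big)\ge c_1\sqrt{\varepsilon\ln(1/\varepsilon)} .$$

*Proof.* Put $\rho=1-\varepsilon$ and $t=\frac1{12}\log_2(1/\varepsilon)\ge1$. Suppose $S_f(1/4)<\varepsilon^{1/12}=2^{-t}$. Since $\sum_\alpha\hat f_\alpha^2\le1$, Hölder's inequality gives
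$$S_f(4^{-1/t})\le S_f(1/4)^{1/t}\le1/2 .$$

By (1), the function $T_{\sqrt\rho}f$ has influences at most $\sqrt\tau$. Apply Theorem 8.2 to it, with $\sigma=\rho^{1/4}$ and $\eta=\varepsilon/2$. For small enough $\tau$ we obtain the polynomial $P$ of $T_{\rho^{3/4}}f$ and a function $Q:\mathbb R^R\to[-1,1]$ with $\|P-Q\|_2\le\varepsilon/2$.

Let $\vartheta=\arccos\sqrt\rho=\arcsin\sqrt\varepsilon$. Let $\ell$ be the least integer with $\ell\vartheta\ge\arccos(4^{-1/t})$. Since $\arccos(4^{-1/t})=O(t^{-1/2})$, for small $\varepsilon$ we have $\ell=O((\varepsilon t)^{-1/2})$ and $0\le\cos\ell\vartheta\le4^{-1/t}$.

Take independent standard Gaussian vectors $y,y'$, and set $y_m=y\cos m\vartheta+y'\sin m\vartheta$. Then
$$\mathbb E\,P(y_m)P(y_{m'})=S_f\big(\rho^{3/2}\cos((m-m')\vartheta)\big).$$
Replacing $P$ by $Q$ changes this expectation by at most $\varepsilon$.

For $a,b,c\in[-1,1]$ we have $1-ac\le(1-ab)+(1-bc)$. Indeed, the inequality is multilinear and holds at the corners of the cube. Applying it along the sequence $Q(y_0),\dots,Q(y_\ell)$ yields
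$$\tfrac12-\varepsilon\le1-\mathbb E\,Q(y_0)Q(y_\ell)\le\ell\big(1-S_f(\rho^2)+\varepsilon\big).$$
The bound on $\ell$ now gives the second alternative. $\square$

*Proof of Theorem 8.1.* We use the verifier of Section 6 with two changes. All eight positions share one folded table $F_w$ for each $w$. Also, the columns are drawn from the following distribution on $H_*$.

Choose $(\xi_1,\xi_2,\xi_3)$ uniformly from $\{(1,1,1),(1,-1,-1),(-1,1,-1)\}$. Independently choose uniform signs $z_1,z_3,z_5,z_7$. Set
$$z_2=\xi_1z_1,\qquad z_4=\xi_2z_3,\qquad z_6=\xi_3z_5,\qquad z_8=z_7 .$$
The proofs of completeness and of (3) are unchanged. In particular, the completeness is at least $1-9\varepsilon$ when $\delta\le\varepsilon/8$.

For soundness, fix a vertex $v$ that is not influential. Put $f(x)=\mathbb E_{w\sim v}F_w(x^{vw})$ and $g=T_{1-\varepsilon}f$. These functions are odd, and the influences of $g$ are at most $4\tau$. Given $v$, the two checks are independent. The equality check passes with probability $(1+B)/2$, where $B=\mathbb E\,g^2=S_f((1-\varepsilon)^2)$.

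Let $\mu$ be the law of $(z_1,\dots,z_6)$. Let $\nu$ be the law obtained by making $\xi_1,\xi_2,\xi_3$ independent while keeping their means $\frac13,\frac13,-\frac13$. The laws $\mu$ and $\nu$ agree on pairs. Since $g$ is odd,
$$\mathbb E_{\nu^R}\prod_{j=1}^6g(x_j)=S_g(\tfrac13)^2\,S_g(-\tfrac13)=-K^3,$$
where $K=S_g(1/3)\in[0,1]$. For small $\varepsilon$ we have $K=S_f((1-\varepsilon)^2/3)\ge S_f(1/4)$.

Apply Theorem 7.1 to the functions $(1\pm g)/2$, once for each of the 32 answer patterns of even parity. For small enough $\tau$, the parity check passes with probability at most $(1-K^3)/2+\varepsilon$. The acceptance probability given $v$ is therefore at most
$$\frac{1-K^3}{2}\cdot\frac{1+B}{2}+\varepsilon\ \le\ \frac12-\frac12\max\Big\{K^3,\frac{1-B}2\Big\}+\varepsilon .$$
By Lemma 8.3, for small enough $\tau$ the maximum is at least $\min\{\varepsilon^{1/4},\frac{c_1}2\sqrt{\varepsilon\ln(1/\varepsilon)}\}$. For small $\varepsilon$ this equals the second term.

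Choose $\delta$ so that (3) is at most $\varepsilon$. The soundness is then $\frac12-\Omega(\sqrt{\varepsilon\ln(1/\varepsilon)})$. Replacing $\varepsilon$ by $\varepsilon/9$ completes the proof. $\square$

### 8.2 Non-cyclic groups

Theorem 6.1 holds over every finite abelian group. The matching algorithm does not.

**Theorem 8.4.** *Let $G$ be a non-cyclic finite abelian group. There are a prime $p$ and a subgroup $H\le G^4$ with $s(H)=1$ such that, for every $\gamma>0$, it is NP-hard to distinguish instances of MAX 4-CSP$(H)$ of value at least $1-\gamma$ from instances of value at most $1/p+\gamma$.*

*Proof.* For some prime $p$ there is a surjective homomorphism $(\phi,\psi):G\to\mathbb Z_p^2$. Define $H$ by
$$\phi(z_1)=\phi(z_4),\qquad\phi(z_2)=\psi(z_4),\qquad\phi(z_3)=-\phi(z_4)-\psi(z_4).$$
Each condition involves two positions, so $\overline H=H$. A triple $(z_1,z_2,z_3)$ extends to an element of $H$ exactly when $\phi(z_1)+\phi(z_2)+\phi(z_3)=0$.

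Take a system of equations $x+y+z=c$ over $\mathbb Z_p$, and read each variable as the image under $\phi$ of a variable over $G$. Replace each equation by a constraint in a suitable coset of $H$, with a fresh variable in the fourth position. This preserves the optimum. For such systems it is NP-hard to distinguish value at least $1-\gamma$ from value at most $1/p+\gamma$ [14, 9]. $\square$

Thus, assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the threshold equals $|H|/|\overline H|$ for all subgroups of all powers of a finite abelian group $G$ if and only if $G$ is cyclic.

## A Proof of Lemma 4.2

Let $\Psi(x)$ be the probability that a standard Gaussian exceeds $x$. We use two standard facts. The function $\Psi(x)e^{x^2/2}$ is decreasing for $x\ge0$, and
$$\Psi(T)\ge\frac{e^{-T^2/2}}{2T\sqrt{2\pi}}\qquad\text{for }T\ge1 .$$
Since $\mathbb E\,h(u)=1/\Psi(T)$, the first claim follows.

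Let $2\varphi$ be the angle between $u$ and $v$, so that $\|u-v\|=2\sin\varphi$. For a single Gaussian vector $g$, consider the events $A=\{\langle g,u\rangle\ge T\}$ and $B=\{\langle g,v\rangle\ge T\}$. Whether $h(u)=h(v)$ is decided by the first $g_m$ that lies in $A\cup B$. Hence
$$\Pr[h(u)=h(v)]\le\frac{\Pr[A\cap B]}{\Psi(T)},\qquad\Pr[h(u)\ne h(v)]\le\frac{\Pr[A\triangle B]}{\Psi(T)} .$$

On $A\cap B$ we have $\langle g,u+v\rangle\ge2T$, and $\|u+v\|=2\cos\varphi$. If $\varphi=\pi/2$ this event is empty. Otherwise
$$\Pr[A\cap B]\le\Psi(T/\cos\varphi)\le\Psi(T)\,e^{-T^2\tan^2\varphi/2}\le\Psi(T)\,e^{-T^2\|u-v\|^2/8}.$$

For the other bound, project $g$ onto a plane containing $u$ and $v$. Neither event occurs inside the open disc of radius $T$. On each circle outside that disc, $A$ and $B$ are arcs that differ by a rotation through $2\varphi$. Their symmetric difference covers at most a fraction $2\varphi/\pi\le\sin\varphi$ of the circle. The projection leaves the disc with probability $e^{-T^2/2}$, so
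$$\frac{\Pr[A\triangle B]}{\Psi(T)}\le\frac{\|u-v\|}{2}\cdot2T\sqrt{2\pi}\le3T\|u-v\|.\qquad\square$$
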